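# A short proof and a correction of the gap function criterion for Hausdorff continuity in parametric strong vector quasiequilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider parametric strong vector quasiequilibrium problems on a compact set, with a continuous objective function and continuous compact-valued multifunctions as data. Anh and Hung stated that a hypothesis on the gap function is necessary and sufficient for the Hausdorff lower semicontinuity, and for the Hausdorff continuity, of the solution mappings. We show by an example that sufficiency is false as stated. Under the same assumptions on the data, we prove that each of the two properties is equivalent to their hypothesis together with a condition that solutions be approximable by feasible points. Their equivalence follows whenever the fixed-point mapping of the constraints is lower semicontinuous. The proof is short and self-contained, and treats the Minty and Stampacchia types at once.

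*2020 Mathematics Subject Classification.* 90C31, 49J53.

*Key words and phrases.* Quasiequilibrium problem, gap function, Hausdorff lower semicontinuity, Hausdorff continuity, quasivariational inequality.

## 1. Introduction

Solution sets of equilibrium problems are upper semicontinuous in a parameter under mild assumptions, but lower semicontinuity requires more. One approach asks that a gap function stay uniformly positive away from the solution set. Zhao [9] introduced a hypothesis of this kind for optimization problems, and Kien [6] sharpened his results. Li and Chen [7] and Chen, Li and Fang [4] carried the method to vector variational and quasivariational inequalities. Zhong and Huang [10, 11] showed that such hypotheses are also necessary for weak vector problems.

Anh and Hung [1] treated two strong vector quasiequilibrium problems in Hausdorff topological vector spaces. Their main results, Theorems 4.2 and 4.3 of [1], assume a compact underlying set and continuous, compact-valued data. They assert that Hausdorff lower semicontinuity and Hausdorff continuity of the solution mapping are each equivalent to the gap hypothesis.

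**These theorems cannot be proved as printed, because their sufficiency parts are false** (Example 4.1). The gap hypothesis concerns only feasible points, that is, fixed points of the constraint mapping. Such points can disappear under perturbation even when the constraint mapping is continuous.

Under the assumptions of [1], we prove the following.

- The necessity parts hold as stated.
- Sufficiency holds exactly when every solution can be approximated by feasible points of the perturbed problems (Theorem 4.1).
- The equivalences of [1] hold whenever the feasible set is lower semicontinuous in the parameter. No weaker assumption on the constraints alone yields them for all objective functions (Corollary 4.2).

The proof rests on one inclusion for the sublevel sets of the gap function. It gives upper semicontinuity immediately and necessity in one more line. Sufficiency is a finite covering argument. This replaces the net arguments of [1], its separate upper semicontinuity theorem and its lower-limit reformulation of the hypothesis.

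Several ingredients are not new. The gap functions and hypotheses are those of [1], and the two preliminary lemmas are classical. Moving from a solution to a nearby feasible point with small gap is the idea behind the sufficiency argument in [1] and its predecessors. Lower semicontinuity of the feasible set is a familiar assumption, used for instance by Anh and Khanh [2]; Han and Huang [5] discuss it and give conditions that ensure it. To our recollection it is also assumed in [4, 11]. Our contribution is the counterexample, the exact form of the criterion and the short proof.

Section 2 states the problems and proves the two lemmas. Section 3 treats the gap functions, Section 4 contains the main result, and Section 5 applies it to quasivariational inequalities.

## 2. Preliminaries

Let $X,Y,Z,P$ be real Hausdorff topological vector spaces, and let $A\subseteq X$, $B\subseteq Y$, $\Gamma\subseteq P$ be nonempty. Let $C\subsetneq Z$ be a closed convex cone, and fix $e\in\operatorname{int}C$. Given $K:A\times\Gamma\rightrightarrows A$, $T:A\times\Gamma\rightrightarrows B$ and $f:A\times B\times A\times\Gamma\to Z$, define the *feasible set*
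$$E(\gamma)=\{x\in A: x\in K(x,\gamma)\}.$$
The problems of [1] are the following.

**(QEP$_1$)** Find $x\in E(\gamma)$ with $f(x,t,y,\gamma)\in C$ for all $y\in K(x,\gamma)$ and all $t\in T(y,\gamma)$.

**(QEP$_2$)** Find $x\in E(\gamma)$ for which some $t\in T(x,\gamma)$ satisfies $f(x,t,y,\gamma)\in C$ for all $y\in K(x,\gamma)$.

Their solution sets are denoted by $S_1(\gamma)$ and $S_2(\gamma)$.

The phrase "for $\omega$ near $\omega_0$" means "for all $\omega$ in some neighborhood of $\omega_0$". A multifunction $F$ is *upper semicontinuous* (usc) at $\omega_0$ if each open set containing $F(\omega_0)$ contains $F(\omega)$ for $\omega$ near $\omega_0$. It is *lower semicontinuous* (lsc) at $\omega_0$ if each open set meeting $F(\omega_0)$ meets $F(\omega)$ for $\omega$ near $\omega_0$. It is *continuous* if it is both.

Suppose $F$ takes values in a topological vector space. It is *Hausdorff usc* at $\omega_0$ if, for each open neighborhood $U$ of $0$, we have $F(\omega)\subseteq F(\omega_0)+U$ for $\omega$ near $\omega_0$. It is *Hausdorff lsc* if the same holds with the inclusion $F(\omega_0)\subseteq F(\omega)+U$. It is *Hausdorff continuous* if it is both.

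Our standing assumption is that of [1, Theorem 4.2]:

**(A)** $A$ is compact, $K$ and $T$ are continuous with nonempty compact values, and $f$ is continuous.

In [1] it is also assumed that $f(x,t,x,\gamma)=0$ and that the solution sets are nonempty. We need neither assumption.

**Lemma 2.1** (cf. Berge [3]). *Let $F:\Omega\rightrightarrows M$ be a multifunction between topological spaces, and let $O\subseteq\Omega\times M$ be open.*

(i) *If $F$ is usc with compact values, then $\{\omega:(\omega,m)\in O\text{ for all }m\in F(\omega)\}$ is open.*

(ii) *If $F$ is lsc, then $\{\omega:(\omega,m)\in O\text{ for some }m\in F(\omega)\}$ is open.*

(iii) *If $F$ is continuous with nonempty compact values and $u:\Omega\times M\to\mathbb R$ is continuous, then $\max_{m\in F(\omega)}u(\omega,m)$ and $\min_{m\in F(\omega)}u(\omega,m)$ are continuous in $\omega$.*

*Proof.* (i) Let $\omega_0$ belong to the set. Cover $\{\omega_0\}\times F(\omega_0)$ by finitely many open boxes $N_j\times M_j\subseteq O$ with $\omega_0\in N_j$. For $\omega$ near $\omega_0$ we have $\omega\in\bigcap N_j$ and $F(\omega)\subseteq\bigcup M_j$, so $\omega$ belongs to the set.

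(ii) Let $\omega_0$ belong to the set, and take an open box $N_1\times M_1\subseteq O$ meeting $\{\omega_0\}\times F(\omega_0)$. For $\omega$ near $\omega_0$ we have $\omega\in N_1$ and $F(\omega)\cap M_1\ne\emptyset$.

(iii) For $r\in\mathbb R$, the set where the maximum is $<r$ is open by (i), and the set where it is $>r$ is open by (ii). For the minimum, use $-u$. ∎

**Lemma 2.2** (Gerstewitz's scalarization; cf. [8]). *The function $\xi_e(z)=\min\{r\in\mathbb R: re-z\in C\}$ is well defined and continuous on $Z$, and $\xi_e(-z)\le0$ if and only if $z\in C$.*

*Proof.* Take a symmetric neighborhood $W$ of $0$ with $e+W\subseteq C$. The set $\{r:re-z\in C\}$ is closed and, since $W$ is absorbing, contains all large $r$. It is bounded below, since otherwise $-e\in C$, whence $W\subseteq C$ and $C=Z$. As $C+C\subseteq C$, this set is a half-line $[\xi_e(z),\infty)$, which also gives the last assertion. If $\varepsilon>0$ and $z'-z\in\varepsilon W$, then $\varepsilon e\pm(z'-z)\in C$, so $|\xi_e(z')-\xi_e(z)|\le\varepsilon$. ∎

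## 3. Gap functions for (QEP$_1$) and (QEP$_2$)

Following [1], define on $A\times\Gamma$
$$p(x,\gamma)=\max_{y\in K(x,\gamma)}\ \max_{t\in T(y,\gamma)}\xi_e(-f(x,t,y,\gamma)),$$
$$h(x,\gamma)=\min_{t\in T(x,\gamma)}\ \max_{y\in K(x,\gamma)}\xi_e(-f(x,t,y,\gamma)).$$
From now on, $(S,g)$ denotes either $(S_1,p)$ or $(S_2,h)$.

**Proposition 3.1.** *Assume* (A). *Then $g$ is continuous, the set $\{(x,\gamma):x\notin E(\gamma)\}$ is open in $A\times\Gamma$, and*
$$S(\gamma)=\{x\in E(\gamma):g(x,\gamma)\le0\}.$$
*In particular, $E(\gamma)$ and $S(\gamma)$ are compact.*

*Proof.* For continuity, apply Lemma 2.1(iii) to the inner extremum and then to the outer one. For openness, apply Lemma 2.1(i) with $F=K$ and $O=\{((x,\gamma),y):y\ne x\}$. The formula for $S(\gamma)$ follows from Lemma 2.2, because all extrema are attained. Thus $E(\gamma)$ and $S(\gamma)$ are closed in the compact set $A$. ∎

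## 4. Hausdorff continuity of solution mappings

For $\rho>0$, put
$$L_\rho(\gamma)=\{x\in E(\gamma):g(x,\gamma)<\rho\}\supseteq S(\gamma).$$
The hypotheses $(H_p(\gamma_0))$ and $(H_h(\gamma_0))$ of [1] require $g\ge\rho$ on $E(\gamma)\setminus(S(\gamma)+U)$. In contrapositive form they read as follows.

**$(H_g(\gamma_0))$** For each open neighborhood $U$ of $0$ in $X$, there is $\rho>0$ such that $L_\rho(\gamma)\subseteq S(\gamma)+U$ for $\gamma$ near $\gamma_0$.

The condition missing from [1] is:

**$(F(\gamma_0))$** Each open set that meets $S(\gamma_0)$ meets $E(\gamma)$ for $\gamma$ near $\gamma_0$.

**Theorem 4.1.** *Assume* (A), *and let $\gamma_0\in\Gamma$. Then $S$ has compact values and is usc at $\gamma_0$, and the following are equivalent:*

(a) *$S$ is Hausdorff continuous at $\gamma_0$;*

(b) *$S$ is Hausdorff lsc at $\gamma_0$;*

(c) *$(H_g(\gamma_0))$ and $(F(\gamma_0))$ hold.*

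*Proof.* Compactness of the values is in Proposition 3.1. We claim that for each open set $O\supseteq S(\gamma_0)$ there is $\rho>0$ with
$$L_\rho(\gamma)\subseteq O\quad\text{for }\gamma\text{ near }\gamma_0.\tag{1}$$
Indeed, $g(\cdot,\gamma_0)$ is positive on the compact set $E(\gamma_0)\setminus O$, so it exceeds some $\rho>0$ there. Hence the open set
$$\{(x,\gamma)\in A\times\Gamma:\ x\in O,\ \text{ or }\ x\notin E(\gamma),\ \text{ or }\ g(x,\gamma)>\rho\}$$
contains $A\times\{\gamma_0\}$. By Lemma 2.1(i) for the constant multifunction $A$, it contains $A\times\{\gamma\}$ for $\gamma$ near $\gamma_0$. This proves (1).

Now let $U$ be any open neighborhood of $0$ in $X$, and choose an open neighborhood $W$ of $0$ with $W+W\subseteq U$.

**(a) ⇔ (b).** Since $S(\gamma)\subseteq L_\rho(\gamma)$, (1) shows that $S$ is usc at $\gamma_0$. Taking $O=S(\gamma_0)+U$ shows that it is Hausdorff usc there.

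**(b) ⇒ (c).** By (1) with $O=S(\gamma_0)+W$, and then by (b), there is $\rho>0$ such that
$$L_\rho(\gamma)\subseteq S(\gamma_0)+W\subseteq S(\gamma)+W+W\subseteq S(\gamma)+U$$
for $\gamma$ near $\gamma_0$. This is $(H_g(\gamma_0))$. Next, let $O$ be any open set containing a point $x\in S(\gamma_0)$. By (b), $x\in S(\gamma)+(x-O)$ for $\gamma$ near $\gamma_0$. So $O$ meets $S(\gamma)\subseteq E(\gamma)$, which gives $(F(\gamma_0))$.

**(c) ⇒ (b).** Take $\rho>0$ with $L_\rho(\gamma)\subseteq S(\gamma)+W$ for $\gamma$ near $\gamma_0$. Let $x\in S(\gamma_0)$. Since $g$ is continuous and $g(x,\gamma_0)<\rho$, the point $x$ has an open neighborhood $O_x$ such that $O_x-O_x\subseteq W$ and $g(\cdot,\gamma)<\rho$ on $O_x\cap A$ for $\gamma$ near $\gamma_0$. By $(F(\gamma_0))$, for $\gamma$ near $\gamma_0$ the set $O_x$ contains a point of $E(\gamma)$, and this point lies in $L_\rho(\gamma)$. Therefore
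$$O_x\subseteq L_\rho(\gamma)+W\subseteq S(\gamma)+U\quad\text{for }\gamma\text{ near }\gamma_0.$$
Finitely many sets $O_x$ cover $S(\gamma_0)$, so $S(\gamma_0)\subseteq S(\gamma)+U$ for $\gamma$ near $\gamma_0$. ∎

The implication (b) ⇒ (c) contains the necessity parts of Theorems 4.2 and 4.3 of [1], with no added assumption. The full equivalences take the following form.

**Corollary 4.2.** *Assume* (A).

(i) *Suppose that $E$ is lsc on $\Gamma$, as is the case when $K$ does not depend on $x$. Then $S$ is Hausdorff lsc on $\Gamma$ if and only if it is Hausdorff continuous with compact values on $\Gamma$, if and only if $(H_g(\gamma_0))$ holds for all $\gamma_0\in\Gamma$.*

(ii) *Conversely, fix $K$ and $T$. If the equivalences in* (i) *hold for every continuous $f$, or merely for $f\equiv0$, then $E$ is lsc on $\Gamma$.*

*Proof.* (i) Since $S(\gamma_0)\subseteq E(\gamma_0)$, lower semicontinuity of $E$ implies $(F(\gamma_0))$, and Theorem 4.1 applies. If $K$ does not depend on $x$, then $E(\gamma)=K(\gamma)$, which is lsc.

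(ii) For $f\equiv0$ we have $S=L_\rho=E$, so $(H_g(\gamma_0))$ holds for all $\gamma_0$. Hence $S$ is Hausdorff lsc, and Theorem 4.1 gives $(F(\gamma_0))$. As $S=E$, this says that $E$ is lsc at $\gamma_0$. ∎

The next example shows that $(F(\gamma_0))$ cannot be omitted, even when the gap function equals the distance to the solution set at every feasible point.

**Example 4.1.** Let $X=Y=\mathbb R^2$, $Z=P=\mathbb R$, $A=B=[0,1]^2$, $\Gamma=[0,1]$, $C=\mathbb R_+$, $e=1$, and
$$K(x,\gamma)=[0,1]\times\{(1-\gamma)x_2\},\qquad T(x,\gamma)=\{(1,0)\},\qquad f(x,t,y,\gamma)=\langle t,y-x\rangle .$$
Then (A) holds and $f(x,t,x,\gamma)=0$. Since $\xi_e(z)=z$, we get $p(x,\gamma)=h(x,\gamma)=x_1$. For both problems,
$$E(0)=[0,1]^2,\qquad S(0)=\{0\}\times[0,1],$$
$$E(\gamma)=[0,1]\times\{0\},\qquad S(\gamma)=\{(0,0)\}\qquad(\gamma>0).$$
The solution sets are nonempty, so all assumptions of [1] are met.

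For all $\gamma\in\Gamma$ and $x\in E(\gamma)$ we have $g(x,\gamma)=\operatorname{dist}(x,S(\gamma))$. Thus $(H_g(\gamma_0))$ holds at every $\gamma_0$: take for $\rho$ the radius of a ball about $0$ contained in $U$. However, $(0,1)\in S(0)$ is at distance $1$ from $S(\gamma)$ for all $\gamma>0$. So neither $S_1$ nor $S_2$ is Hausdorff lsc at $0$, contrary to both parts of Theorems 4.2 and 4.3 of [1].

**Remark 1.** The sufficiency proof in [1] applies the gap hypothesis along a net $(\xi_\beta,\gamma_\beta)$ and passes to a limit $(x_0,\gamma_0)$ with $x_0\in S_1(\gamma_0)$. This requires $\xi_\beta\in E(\gamma_\beta)$. Lower semicontinuity of $K$ supplies points of $K(x_0,\gamma_\beta)$ near $x_0$, but these need not be fixed points of $K(\cdot,\gamma_\beta)$. In Example 4.1, with $x_0=(0,1)$ and $\gamma_\beta\downarrow0$, no suitable net exists.

## 5. Applications

Let $Y$ be the space of continuous linear operators from $X$ to $Z$. Give it a Hausdorff vector topology for which $(t,x)\mapsto\langle t,x\rangle$ is continuous on $B\times X$; when $X$ and $Z$ are normed, the operator norm will do. Given $q:A\times\Gamma\to A$, put
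$$f(x,t,y,\gamma)=\langle t,y-q(x,\gamma)\rangle .$$
Then (QEP$_1$) and (QEP$_2$) are the strong vector quasivariational inequalities of Minty and Stampacchia type considered in [1, Section 5].

**Corollary 5.1.** *In this setting, let $A$ be compact, let $K$ and $T$ be continuous with nonempty compact values, and let $q$ be continuous. For either inequality, Hausdorff lower semicontinuity and Hausdorff continuity of the solution mapping at $\gamma_0$ are each equivalent to the conjunction of $(H_g(\gamma_0))$ and $(F(\gamma_0))$. If $E$ is lsc at $\gamma_0$, each is equivalent to $(H_g(\gamma_0))$ alone.*

*Proof.* The function $f$ is continuous, so Theorem 4.1 applies. Lower semicontinuity of $E$ at $\gamma_0$ implies $(F(\gamma_0))$. ∎

**Remark 2.** Example 4.1 has this form, with $q(x,\gamma)=x$. Hence Corollaries 1 and 2 of [1] need the same correction.
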